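# The Spatial Newsvendor: Optimal Safety Stock under Unbalanced Total Variation Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport with asymmetric total variation penalties prices mismatch by a newsvendor loss. We study the stocking decision that goes with this loss. A supply measure is fixed on a large $d$-dimensional torus, Poisson demand is then revealed, and the two are matched at quadratic cost. We determine the optimal safety margin when the total penalty $\lambda$ is large, or equivalently when demand is dense. For $d\le3$ the margin is $(z_d(\theta)+o(1))\lambda^{-d/(4-d)}$, where $\theta$ is the critical ratio and $z_d$ replaces the Gaussian quantile function. In the plane, the safety stock per unit area therefore stays bounded as demand grows. For $d\ge4$ the margin is exponentially small, and we identify its exact rate and its sign for all but one value of $\theta$. The sign changes at $\theta=1/2$ when $d\le4$, but strictly below $1/2$ when $d\ge5$. This shift comes from two sharp inequalities between entropy and the Kantorovich potential.

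## 1 Introduction

Optimal transport (OT) measures the cost of moving supply to demand. Unbalanced OT allows part of either to remain unmatched at a price, and total variation (TV) penalties make this price linear in the unmatched mass [7, 22]. Chung, Han, Li and Li [9] give surplus and shortage different prices, following the newsvendor model of inventory theory. They develop duality and a semi-discrete theory for the resulting problem.

In [9], demand is known. With both marginals fixed, the asymmetry between surplus and shortage only adds a constant to the objective (Section 2.2). It matters once stock must be committed before demand is seen. At a single location, this leads to the critical fractile and to the square-root law for safety stock [4]. We ask what these two rules become when demand is scattered in space and stock can be moved at a cost.

**Our Contributions.**

- **A spatial safety stock law.** For $d\le3$, the rescaled optimal margin converges. We characterize the limit by a stationary double obstacle problem driven by white noise.
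- **Exact exponential rates.** For $d=4$, the rate is $2\sqrt2\,\pi$ times the smaller penalty. For $d\ge5$, it is given by two radial variational problems.
- **A shifted break-even ratio.** For $d\ge5$, it is optimal to stock more than the mean demand even when surplus is slightly more expensive than shortage.

**Related Work.**

Risk pooling and transshipment among finitely many locations are classical topics [12, 23]. Akbarpour et al. [2] and Kanoria [17] estimate how a given excess of supply reduces matching distances, and [2] also allows a penalty for unmatched riders on the line. Bourne et al. [6] treat semi-discrete unbalanced OT with deterministic data. We know of no asymptotics for the optimal stock in the present model.

Random matching [1] is often analyzed by linearizing the Monge–Ampère equation [8, 3, 16]. Fluctuations of the matching cost are studied in [14, 13], and Feng and Mordant [14] write the linearization error as the divergence of a matrix-valued measure. We use an identity of this kind, but need large deviation bounds on the error summed over all scales.

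Dimension four is known to be critical for random-field surfaces [10], and reflected elliptic equations with white noise appear in [21]. We also borrow the multiscale second moment method [5, 18], symmetrization by mean width [24, 25], and the idea of controlling a transport map by a duality gap [20].

## 2 A spatial newsvendor problem

### 2.1 Background on the newsvendor and total variation transport

**The newsvendor.** Suppose demand is Poisson with mean $n$, a leftover unit costs $a_+$, and a lost sale costs $a_-$. The optimal stock is $n+(\Phi^{-1}(\theta)+o(1))\sqrt n$, where $\theta=a_-/(a_++a_-)$ and $\Phi$ is the standard normal distribution function.

**TV transport.** Let $\mathbb T=\mathbb R^d/N\mathbb Z^d$, with Lebesgue measure $\mathcal L$ and cost $c(x,y)=\frac12\operatorname{dist}(x,y)^2$. Write $\|\cdot\|$ for total mass. For supply $\mu$, demand $\nu$ and positive penalties, the functional of [9] is

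$$
\mathcal E(\mu,\nu)=\inf_{\gamma\ge0}\Big\{\int c\,d\gamma+a_1\|(\mu-\gamma_1)^+\|+b_1\|(\gamma_1-\mu)^+\|+a_2\|(\nu-\gamma_2)^+\|+b_2\|(\gamma_2-\nu)^+\|\Big\},
$$

where $\gamma_1,\gamma_2$ are the marginals of $\gamma$.

### 2.2 The stocking problem

Set $a_+=a_1\wedge b_2$ and $a_-=a_2\wedge b_1$. By Lemma A.1,

$$
\mathcal E(\mu,\nu)=\inf_{\gamma_1\le\mu,\ \gamma_2\le\nu}\Big\{\int c\,d\gamma+a_+\|\mu-\gamma_1\|+a_-\|\nu-\gamma_2\|\Big\}.\tag{1}
$$

Define the total penalty, the critical ratio and the service radius by

$$
\lambda=a_++a_-,\qquad\theta=a_-/\lambda,\qquad r=\sqrt{2\lambda}.
$$

The penalty in (1) equals $a_+\|\mu\|+a_-\|\nu\|-\lambda\|\gamma\|$. Thus, for given marginals, the optimal plans do not depend on $\theta$.

Now let $\nu$ be a Poisson process of intensity one on $\mathbb T$, and consider

$$
\min_\mu\ \mathbb E\,\mathcal E(\mu,\nu)\tag{2}
$$

over deterministic finite measures $\mu\ge0$.

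**Definition 2.1.** *The safety margin of a minimizer $\mu$ of (2) is $\delta=\|\mu\|/N^d-1$. We write $s=1+\delta$.*

Throughout, $\theta\in(0,1)$ is fixed and $\lambda\to\infty$. The torus is large: we assume $N/\lambda^{2/(4-d)}\to\infty$ if $d\le3$, and $N\ge\exp(r^{d+1})$ if $d\ge4$. The results hold for every choice of minimizer.

## 3 Main theoretical results

Section 3.1 gives the optimality condition. Sections 3.2 and 3.3 treat low and high dimensions. All proofs are in Appendix A.

### 3.1 The critical fractile as a condition on the potential

For $\nu=\sum_i\delta_{y_i}$ and weights $w_i\le a_-$, put

$$
\phi_w(x)=a_+\wedge\min_i\{c(x,y_i)-w_i\},\qquad\mathcal G(w)=s\int_{\mathbb T}\phi_w\,dx+\sum_iw_i.
$$

This is the tessellation dual of [9], written for (1). We call $\phi_w$ an *optimal potential* if $w$ maximizes $\mathcal G$. It takes values in $[-a_-,a_+]$.

**Proposition 3.1 (Optimality condition).** *Let $\lambda$ be large. Problem (2) has a minimizer, and the uniform measure $s\mathcal L$ with the same mass is also a minimizer. An optimal potential $\phi$ can be chosen as a translation-equivariant function of $\nu$ such that $\mathbb E\,\phi(0)=0$.*

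### 3.2 Safety stock in dimensions one to four

For a jointly stationary random measure $m$ and field $F$, write

$$
\langle m,F\rangle=\mathbb E\int_{[0,1)^d}F\,dm,\qquad\langle m\rangle=\langle m,1\rangle,\qquad\langle F\rangle=\langle\mathcal L,F\rangle.
$$

Let $P_t=e^{t\Delta}$, and let $\mathsf W$ be white noise on $\mathbb R^d$.

**Definition 3.1.** *A reflected solution with drift $z\in\mathbb R$ is a stationary tuple $(\mathsf W,u,\alpha,\beta)$, where $0\le u\le1$ and $\alpha,\beta$ are nonnegative measures of finite intensity, such that*

$$
\Delta u=\mathsf W-z+\alpha-\beta,\qquad\lim_{\tau\downarrow0}\big[\langle\alpha,1-P_\tau u\rangle+\langle\beta,P_\tau u\rangle\big]=0.\tag{3}
$$

The limit condition says that $\alpha$ acts only where $u=1$, and $\beta$ only where $u=0$.

**Theorem 3.1 (Dimensions one to three).** *Let $d\le3$. There is exactly one number $z=z_d(\theta)$ for which a reflected solution with $\langle u\rangle=\theta$ exists. The function $z_d$ is strictly increasing, $z_d(1-\theta)=-z_d(\theta)$, and*

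$$
\lambda^{d/(4-d)}\,\delta\longrightarrow z_d(\theta).
$$

If the Laplacian is dropped and $\mathsf W$ is a single standard normal variable, then (3) gives $u=\mathbf 1_{\{\mathsf W<z\}}$. In this sense $z_0=\Phi^{-1}$.

**Theorem 3.2 (Dimension four).** *Let $d=4$ and $\theta\ne1/2$. For large $\lambda$, the margin $\delta$ has the sign of $\theta-1/2$, and*

$$
\log|\delta|=-\big(2\sqrt2\,\pi+o(1)\big)\min\{a_+,a_-\}.
$$

### 3.3 Safety stock in dimensions five and higher

Let $\Psi_+(f)=f-1-\log f$ and $\Psi_-(f)=f\log f-f+1$. For a measure $\rho$ on $\mathbb R^d$, put $H(\rho)=\int\Psi_-(\rho)\,dx$ if $\rho$ has a density, and $H(\rho)=\infty$ otherwise. For a radial function $f\ge1$, let $\bar f(t)$ be its mean on the ball $B_t$, and set

$$
D(f)=\int_0^\infty t\,\big(\bar f(t)^{1/d}-1\big)\,dt,\qquad I_\pm=\inf_f\frac{\int\Psi_\pm(f)\,dx}{D(f)^{d/2}}.
$$

The infimum is over radial $f\ge1$ with $0<\int\Psi_\pm(f)<\infty$.

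**Theorem 3.3 (Sharp entropy–potential inequalities).** *Let $d\ge5$. Then $0<I_+<I_-<\infty$. Suppose that $\varphi$ is bounded on $\mathbb R^d$, that $|x|^2/2-\varphi$ is convex, and that $\rho=(\mathrm{id}-\nabla\varphi)_\#\mathcal L$ satisfies $H(\rho)<\infty$. Then $\varphi$ has a limit $\varphi_\infty$ at infinity, and*

$$
H(\rho)\ge I_+(\sup\varphi-\varphi_\infty)^{d/2},\qquad H(\rho)\ge I_-(\varphi_\infty-\inf\varphi)^{d/2}.
$$

*Both constants are optimal.*

**Theorem 3.4 (Dimensions five and higher).** *Let $d\ge5$, and define*

$$
\theta_d=\frac{I_+^{2/d}}{I_+^{2/d}+I_-^{2/d}}<\frac12.
$$

*If $\theta\ne\theta_d$, then for large $\lambda$ the margin $\delta$ has the sign of $\theta-\theta_d$, and*

$$
\log|\delta|=-(1+o(1))\min\{I_+a_+^{d/2},\ I_-a_-^{d/2}\}.
$$

The regimes reflect how the potential fluctuates. Without the two bounds, its fluctuations over a distance $L$ have order $L^{2-d/2}$ for $d\le3$ and order $\sqrt{\log L}$ for $d=4$. For $d\ge5$ they stay bounded, so only rare voids and clusters of demand cause mismatch. The inequality $I_+<I_-$ says that a void shifts the potential more cheaply than a cluster does.

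## 4 Illustrative application: dense demand

Suppose demand has intensity $n$, transport costs $\kappa|x-y|^2$, and the penalties $a_\pm$ are fixed. After rescaling, the total penalty is $n^{2/d}(a_++a_-)/(2\kappa)$. By Theorem 3.1, the optimal safety stock per unit volume of a large region is

$$
\big(z_d(\theta)+o(1)\big)\Big(\frac{2\kappa}{a_++a_-}\Big)^{d/(4-d)}n^{(2-d)/(4-d)},\qquad n\to\infty.
$$

For $\theta\ne1/2$, this gives the following orders.

| Geometry | Single location | Line | Plane | Space |
|---|---|---|---|---|
| Safety stock | $n^{1/2}$ | $n^{1/3}$ | $1$ | $n^{-1}$ |

No unit travels farther than $\sqrt{(a_++a_-)/\kappa}$. Treating each region of that size as one pooled location would predict $n^{1/2}$ in every dimension. The true amount is smaller because chains of short moves pool risk far beyond the service radius.

## 5 Conclusion and future work

We have determined the optimal safety stock for homogeneous Poisson demand and quadratic cost in every dimension. The function $z_d$ and the constants $I_\pm$ are characterized exactly, but we have no closed forms for them. At the break-even ratio we prove only upper bounds on $|\delta|$. Its sign there remains open, as do the cases of inhomogeneous demand and of the weak costs in [9].

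## References

[1] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

[2] M. Akbarpour, Y. Alimohammadi, S. Li, and A. Saberi. The value of excess supply in spatial matching markets. arXiv:2104.03219.

[3] L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

[4] K. J. Arrow, T. Harris, and J. Marschak. Optimal inventory policy. *Econometrica*, 19, 1951.

[5] E. Bolthausen, J.-D. Deuschel, and G. Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. *Annals of Probability*, 29, 2001.

[6] D. P. Bourne, B. Schmitzer, and B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

[7] L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Annals of Mathematics*, 171, 2010.

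[8] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90, 2014.

[9] N.-P. Chung, J. Han, B. Li, and Z. Li. Unbalanced optimal total variation transport: A theoretical approach to spatial resource allocation problems. *NeurIPS*, 2025.

[10] P. Dario, M. Harel, and R. Peled. Random-field random surfaces. arXiv:2101.02199.

[11] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Second edition, Springer, 1998.

[12] G. D. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science*, 25, 1979.

[13] S. Feng. Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

[14] S. Feng and G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

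[15] A. Figalli. *The Monge–Ampère Equation and Its Applications*. EMS, 2017.

[16] M. Goldman and M. Huesmann. A fluctuation result for the displacement in the optimal matching problem. arXiv:2105.02915.

[17] Y. Kanoria. Dynamic spatial matching. arXiv:2105.07329.

[18] N. Kurt. Maximum and entropic repulsion for a Gaussian membrane model in the critical dimension. *Annals of Probability*, 37, 2009.

[19] C. Léonard. Large deviations for Poisson random measures and processes with independent increments. *Stochastic Processes and their Applications*, 85, 2000.

[20] W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA Journal of Numerical Analysis*, 41, 2021.

[21] D. Nualart and S. Tindel. Quasilinear stochastic elliptic equations with reflection. *Stochastic Processes and their Applications*, 57, 1995.

[22] B. Piccoli and F. Rossi. Generalized Wasserstein distance and its application to transport equations with source. *Archive for Rational Mechanics and Analysis*, 211, 2014.

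[23] L. W. Robinson. Optimal and approximate policies in multiperiod, multilocation inventory models with transshipments. *Operations Research*, 38, 1990.

[24] G. Talenti. Some estimates of solutions to Monge–Ampère type equations in dimension two. *Annali della Scuola Normale Superiore di Pisa*, 8, 1981.

[25] K. Tso. On symmetrization and Hessian equations. *Journal d'Analyse Mathématique*, 52, 1989.

## A Proofs of assertions in Section 3

Objects on $\mathbb T$ are identified with their periodic lifts. Constants $C,c>0$ depend on $d$ and $\theta$ unless indicated otherwise. For stationary fields, $\|F\|_p=\langle|F|^p\rangle^{1/p}$.

We use two facts about the Monge–Ampère measure $\mathrm{MA}_v(B)=|\partial v(B)|$ of a convex function $v$ on $\mathbb R^d$; see [15].

- If $\mathrm{MA}_v=\mathcal L$, then $v$ is a quadratic polynomial (Jörgens–Calabi–Pogorelov).
- If $\mathrm{MA}_v=\mathrm{MA}_{v'}$ and $v-v'$ has a finite limit at infinity, then $v-v'$ is constant (comparison principle on large balls).

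### A.1 Auxiliary lemmas

**Lemma A.1.** *Identity (1) holds.*

*Proof.* Given $\gamma$, let $f_1=d(\gamma_1\wedge\mu)/d\gamma_1$ and $f_2=d(\gamma_2\wedge\nu)/d\gamma_2$. The plan $\gamma'=f_1(x)f_2(y)\gamma$ is admissible in (1) and has no larger transport cost. Since $f_1f_2\ge f_1-(1-f_2)$,

$$
\|\mu-\gamma_1'\|\le\|(\mu-\gamma_1)^+\|+\|(\gamma_2-\nu)^+\|.
$$

This and the symmetric inequality give "$\ge$" in (1). For "$\le$", start from a plan admissible in (1). Add the diagonal plan of $\mu-\gamma_1$ if $b_2<a_1$, and that of $\nu-\gamma_2$ if $b_1<a_2$. □

Call $\phi$ *admissible* if $-a_-\le\phi\le a_+$ and $|x|^2/2-\phi$ is convex. Put

$$
T=\mathrm{id}-\nabla\phi,\qquad q(y)=\sup_x\{\phi(x)-\tfrac12|x-y|^2\}.
$$

Then $\phi\le q\le a_+$. By convexity, almost everywhere,

$$
\phi(x)=q(Tx)+\tfrac12|\nabla\phi(x)|^2\ge\phi(Tx)+\tfrac12|\nabla\phi(x)|^2,\qquad|\nabla\phi|\le r.\tag{4}
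$$

Taylor's formula gives the distributional identity

$$
T_\#\mathcal L-\mathcal L=\Delta\phi+\Sigma,\qquad\Sigma(f)=\int\!\!\int_0^1(1-\tau)\,D^2f(x-\tau\nabla\phi)[\nabla\phi,\nabla\phi]\,d\tau\,dx.\tag{5}
$$

**Lemma A.2.** *Let $s>0$ and $N>2r$, and let $\nu$ be a finite sum of unit masses at distinct points. Every optimal potential $\phi$ is admissible, and there are measures $0\le\alpha\le s\mathcal L$ and $0\le\beta\le\nu$ with*

$$
sT_\#\mathcal L=\nu+\alpha-\beta,\qquad\phi=q=a_+\ \ \alpha\text{-a.e.},\qquad\phi=q=-a_-\ \ \beta\text{-a.e.}\tag{6}
$$

*Moreover,*

$$
\mathcal E(s\mathcal L,\nu)=\max\mathcal G=\tfrac s2\int|\nabla\phi|^2+a_+\|\alpha\|+a_-\|\beta\|.
$$

*The optimal potentials form a segment $\{\phi^0+t:0\le t\le t_0\}$.*

*Proof.* Each $\phi_w$ is a minimum of a constant and paraboloids, so it is admissible. Ties in the minimum occur on a null set. Let $C_0$ be the set where the constant attains the minimum, and let $C_i$ be the cell of $y_i$.

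The function $\mathcal G$ is concave, tends to $-\infty$ if some $w_i\to-\infty$, and satisfies $\partial_i\mathcal G=1-s|C_i|$. At a maximizer, $s|C_i|\le1$, with equality unless $w_i=a_-$. In the latter case $q(y_i)\le-w_i=-a_-$. Thus (6) holds with

$$
\alpha=s\mathcal L|_{C_0},\qquad\beta=\sum_i(1-s|C_i|)\delta_{y_i}.
$$

The inequalities $\phi_w\le a_+$, $w_i\le a_-$ and $\phi_w(x)+w_i\le c(x,y_i)$ imply, for every $\mu$,

$$
\mathcal E(\mu,\nu)\ge\int\phi_w\,d\mu+\sum_iw_i.\tag{7}
$$

For $\mu=s\mathcal L$, the plan sending each $C_i$ to $y_i$ attains this bound, and it is the only plan in (1) that does. Hence all optimal potentials have the same gradient. They form a segment because the set of maximizers is compact and convex. □

Let $\chi_h(x)=h^{-d}e^{-|x|/h}$, periodized when used on $\mathbb T$ with $h\le N$. Then $\chi_h\le Ch^{-d}$, $\int\chi_h=C$ and $|\nabla\chi_h|\le\chi_h/h$.

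**Lemma A.3.** *If $\phi$ is admissible and $h\ge r$, then*

$$
\tfrac12\int\chi_h|\nabla\phi|^2\le\int\chi_h\phi\,d(\mathcal L-T_\#\mathcal L)+C\lambda r/h.
$$

*Proof.* By (4), the left side is at most $\int\chi_h(\phi-\phi\circ T)$. Now use $|\chi_h\circ T-\chi_h|\le C(r/h)\chi_h$ and $|\phi|\le\lambda$. □

**Lemma A.4.** *Let $\phi,\phi'$ be optimal potentials, with the same $s$, for two configurations that agree on a cube $Q$ of side $b\in[r,N/2]$. Then*

$$
\int_Q|\nabla\phi-\nabla\phi'|\le Cr(r/b)^{1/2}b^d.
$$

*Proof.* Put $f=q-q'$ and

$$
g(x)=q(T'x)+\tfrac12|x-T'x|^2-\phi(x)\ge0.
$$

Define $g'\ge0$ symmetrically. By (4), $g+g'=f\circ T'-f\circ T$. By (6),

$$
s\int\big[(\mathbf 1_Qf)\circ T'-(\mathbf 1_Qf)\circ T\big]=\int_Qf\,d(\alpha'-\beta'-\alpha+\beta)\le0.
$$

Both maps move points by at most $r$, and $|f|\le\lambda$. Therefore $\int_Qg\le C\lambda rb^{d-1}$.

For a unit vector $e$ and $0<t\le r$, convexity gives

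$$
B(x):=\phi(x)+te\cdot\nabla\phi(x)+t^2/2-\phi(x+te)\ge0.
$$

Since $|\phi|\le\lambda$, integration gives $\int_QB\le t^2b^d/2+C\lambda tb^{d-1}$. The inequality $\phi(x+te)\le q(T'x)+\frac12|x+te-T'x|^2$ reads

$$
te\cdot(\nabla\phi-\nabla\phi')\le g+B.
$$

Take positive parts, integrate over $Q$, choose $t=r(r/b)^{1/2}$, and sum over the signed coordinate vectors $e$. □

### A.2 Proof of Proposition 3.1

Given $\mu\ne0$, let $s=\|\mu\|/N^d$ and apply (7) with the smallest optimal potential for $s\mathcal L$. This potential is stationary, so $\mathbb E\int\phi\,d\mu=s\,\mathbb E\int\phi\,dx$. Hence replacing $\mu$ by $s\mathcal L$ does not increase the expected cost.

The function $F(s)=N^{-d}\,\mathbb E\,\mathcal E(s\mathcal L,\nu)$ is convex and Lipschitz, and $F(s)\ge c\lambda|s-1|$. So a minimizer exists. Matching within cubes of side comparable to $\sqrt r$ gives

$$
F(1)\le Cr+C\lambda r^{-d/4}\le C\lambda r^{-1/4}.
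$$

At a minimizer, therefore,

$$
|\delta|\le Cr^{-1/4},\qquad\langle|\nabla\phi|^2\rangle\le C\lambda r^{-1/4}.\tag{8}
$$

In particular, $s>0$ for large $\lambda$. By the envelope theorem, the left and right derivatives of $F$ at $s$ are the means of the smallest and largest optimal potentials. Zero lies between them. A deterministic convex combination of these two potentials has the required properties. □

### A.3 Linearization with large deviation bounds

Fix a sequence $r\to\infty$ and the potentials of Proposition 3.1. Write $\xi=\nu-\mathcal L$, $m=\alpha-\beta$ and $|m|=\alpha+\beta$. By (5) and (6),

$$
s(\Delta\phi+\Sigma)=\xi+m-\delta,\qquad\langle m\rangle=\delta,\qquad\langle\phi\rangle=0.\tag{9}
$$

Fix a smooth radial probability density $\eta'$ supported in $B_{1/2}$. Put $\eta=\eta'*\eta'$ and $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$. We use two cutoffs: $\ell=kr$, where $k\ge1$ is a constant, and a length $L$ with $\ell\le L\le N\wedge\exp(r^{d+1})$. Define the convolution operators

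$$
M=\eta_\ell*,\qquad R_t=\eta'_\ell*P_{t/2},\qquad K=\int_0^{L^2}MP_t\,dt=\int_0^{L^2}R_t^2\,dt.
$$

We also write $K$ for the kernel. With $h=h(t)=\ell\vee\sqrt t$, the kernel $p_t$ of $MP_t$ satisfies

$$
|D^jp_t|\le Ch^{-j}\chi_h,\qquad0\le j\le3,\tag{10}
$$

and so does the kernel of $R_t$. The Poisson cumulant formula then gives

$$
\|R_t\xi\|_p+\|MP_t\xi\|_p\le C_ph^{-d/2}.
$$

Set

$$
G=-s^{-1}K\xi,\qquad S=K\Sigma,\qquad\psi=MP_{L^2}\phi-s^{-1}K(m-\delta),
$$

$$
\mathcal D=\langle m-\delta,K(m-\delta)\rangle=\int_0^{L^2}\|R_t(m-\delta)\|_2^2\,dt.
$$

The fields $G,S,\psi$ have mean zero. Since $\Delta K=MP_{L^2}-M$, equation (9) yields

$$
M\phi=\psi+G+S,\qquad s\Delta\psi=Mm-\delta+MP_{L^2}(\xi-s\Sigma).\tag{11}
$$

By (10), $|S|\le C\lambda\log L$ and $|\nabla S|\le Cr$. For any stationary $F$ with $|F|\le r^C$ and $|\nabla F|\le Cr$, and any $y>0$,

$$
\langle|m|,|F|\rangle\le(y+Cr)\langle|m|\rangle+Cr^C\,\mathbb P(|F(0)|>y)^{1/2}.\tag{12}
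$$

This follows from $|m|\le s\mathcal L+\nu$ and the Cauchy–Schwarz inequality on the unit cube.

**Lemma A.5.** *Given $\varepsilon\in(0,1)$ and $A>0$, if $k$ is large enough and then $r$ is large enough,*

$$
\mathbb P(|S(0)|>\varepsilon\lambda)\le e^{-Ar^d}\quad\text{uniformly in }L.
$$

*Proof.* Split $S(0)=S_1+S_2$ according to whether $\sqrt t\le r^{2d+7}$ or not.

**Step 1: small scales.** Partition $\mathbb T$ into cubes $Q$ with side comparable to $\sqrt r$ and centers $z_Q$. For continuous $f$,

$$
\Big|\int_Qf\,d\xi\Big|\le|\xi(Q)|\sup_Q|f|+|Q|\operatorname{osc}_Qf.
$$

Apply this to $f=\chi_h\phi$. Since $\phi\,m\ge0$, Lemma A.3 and (8) give

$$
\int\chi_h|\nabla\phi|^2\le C\lambda\Big(\frac rh+r^{-1/4}+\sum_Q\chi_h(z_Q)|\xi(Q)|\Big).
$$

By (10), $|\Sigma(p_t)|\le Ch^{-2}\int\chi_h|\nabla\phi|^2$. Integrating in $t$,

$$
|S_1|\le C\lambda\big(k^{-1}+r^{-1/4}\log r+X\big),\qquad X=\sum_Q\omega_Q|\xi(Q)|,
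$$

where $\omega_Q=\int h^{-2}\chi_h(z_Q)\,dt$. These weights satisfy

$$
\omega_Q\le C\ell^{-d},\qquad\sum_Q\omega_Q^2|Q|\le C\ell^{-d},\qquad\sum_Q\omega_Q|Q|\le C\log r.
$$

Thus $\mathbb EX\le Cr^{-d/4}\log r$. By symmetrization, the centered variable $|\xi(Q)|-\mathbb E|\xi(Q)|$ has log-moment generating function at most $2|Q|(\cosh\zeta-1)$. Chernoff's bound gives

$$
\mathbb P(X>\mathbb EX+y)\le e^{-cy^2\ell^d},\qquad0<y\le1.
$$

For large $k$ and $r$, it follows that $\mathbb P(|S_1|>\varepsilon\lambda/2)\le\exp(-c\varepsilon^2k^dr^d)$.

**Step 2: large scales.** By (10),

$$
\Sigma(p_t)=\tfrac12\int D^2p_t[\nabla\phi,\nabla\phi]+O(r^3h^{-3}).
$$

The integral has mean zero, by stationarity and $\int D^2p_t=0$.

Partition $\mathbb T$ into cubes of side $b\asymp\sqrt{rh}$. On each cube $Q$, replace $\nabla\phi$ by the optimal gradient for the configuration $\nu|_Q$. By Lemma A.4, this changes the integral by at most $C\lambda h^{-2}(r/h)^{1/4}$.

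The new integral is a sum of independent terms bounded by $C\lambda h^{-2}\int_Q\chi_h$, and $\sum_Q(\int_Q\chi_h)^2\le C(b/h)^d$. Hoeffding's inequality gives, for $p\ge2$,

$$
\big(\mathbb E|\Sigma(p_t)|^p\big)^{1/p}\le C\sqrt p\,\lambda h^{-2}(r/h)^{1/4}.
$$

Take $p=r^{d+1}$ and integrate in $t$ to get $(\mathbb E|S_2|^p)^{1/p}\le C\lambda/r$. Markov's inequality gives $\mathbb P(|S_2|>\varepsilon\lambda/2)\le e^{-p}$ for large $r$. □

Let $\tilde\phi(x)=r^{-2}\phi(rx)$ and $\tilde\nu(B)=r^{-d}\nu(rB)$, and rescale $\alpha,\beta,m$ like $\nu$. The measures $\tilde\nu$ satisfy the large deviation principle in the vague topology, with speed $r^d$ and good rate function $H$ (see [19] and [11, Section 4.6]). Periodicity plays no role here, because $N/r\to\infty$.

Let $\mathcal S$ be the set of functions $\varphi:\mathbb R^d\to[-\theta/2,(1-\theta)/2]$ with $|x|^2/2-\varphi$ convex. It contains $\tilde\phi$ and is compact under locally uniform convergence. Such convergence implies almost everywhere convergence of the gradients, which are bounded by one. Hence $\varphi\mapsto\rho_\varphi=(\mathrm{id}-\nabla\varphi)_\#\mathcal L$ is vaguely continuous on $\mathcal S$.

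**Lemma A.6.** *For every closed $\mathcal F\subset\mathcal S$,*

$$
\limsup r^{-d}\log\mathbb P(\tilde\phi\in\mathcal F)\le-\inf_{\varphi\in\mathcal F}H(\rho_\varphi).
$$

*In particular, for fixed $k$ and $\varepsilon$ there is $c'>0$ such that, for large $r$,*

$$
\mathbb P(\operatorname{osc}_{B_\ell}\phi\ge\varepsilon\lambda)\le e^{-c'r^d}.\tag{13}
$$

*Proof.* Let $\Gamma_j$ be the closure of the set of measures $\tilde\nu$ that occur with $r\ge j$ and $\tilde\phi\in\mathcal F$. Since $H$ is a good rate function, $\inf_{\Gamma_j}H$ increases to $\inf_{\bigcap_j\Gamma_j}H$. It suffices to bound the latter from below.

Take $\rho\in\bigcap_j\Gamma_j$ with $H(\rho)<\infty$. Passing to the limit in (6) gives $\varphi\in\mathcal F$ with $\rho_\varphi=\rho+\alpha^\infty-\beta^\infty$. Here $\alpha^\infty$ is carried by the top set $\{\varphi=(1-\theta)/2\}$, and $\beta^\infty$ by the bottom set $\{\varphi=-\theta/2\}$.

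By (4), a point that is mapped into the top set does not move, and neither does a point of the bottom set. Thus $\rho\le\rho_\varphi\le1$ on the top set and $1\le\rho_\varphi\le\rho$ on the bottom set. Elsewhere $\rho_\varphi=\rho$. Hence $H(\rho_\varphi)\le H(\rho)$, which proves the first claim.

For (13), note that $\rho_\varphi$ is the Monge–Ampère measure of $(|x|^2/2-\varphi)^*$. If $H(\rho_\varphi)=0$, this conjugate is quadratic, so the bounded function $\varphi$ is constant. By compactness and lower semicontinuity, $H(\rho_\varphi)$ has a positive infimum on $\{\operatorname{osc}_{B_k}\varphi\ge\varepsilon/2\}$. □

### A.4 Proof of Theorem 3.1

**Step 1: an energy bound.** Let $L_0=\lambda^{2/(4-d)}$, so that $L_0/r\to\infty$. Take $L=\sqrt\tau L_0$ with $\tau\in(0,1]$ fixed, and put $Z=S+\phi-M\phi$. By (11),

$$
\phi-MP_{L^2}\phi+s^{-1}K(m-\delta)=-s^{-1}K\xi+Z.\tag{14}
$$

Given $\varepsilon$, choose $k$ by Lemma A.5. By (12) and (13),

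$$
\langle|m|,|Z|\rangle\le3\varepsilon\lambda\langle|m|\rangle+e^{-c''r^d}
$$

for some $c''>0$ and all large $r$.

For the rest of this proof, divide lengths by $L_0$ and potentials by $\lambda$. Multiply the densities $\xi,\alpha,\beta,\delta$ and $\Sigma$ by $L_0^{d/2}=L_0^2/\lambda$. We keep the same symbols. Equations (9) and (14) are unchanged, with $L^2=\tau$. The rescaled $\delta$ is the quantity whose limit we seek, and $\|R_t\xi\|_{14}\le Ct^{-d/4}$.

Truncate $R_t\xi$ at height $y_t=t^{-7/8}$. Since $\|R_t(m-\delta)\|_1\le2\langle|m|\rangle$,

$$
\begin{aligned}
|\langle m-\delta,K\xi\rangle|&\le2\langle|m|\rangle\int_0^\tau y_t\,dt+\tfrac12\mathcal D+\tfrac12\int_0^\tau y_t^{-12}\|R_t\xi\|_{14}^{14}\,dt\\
&\le16\tau^{1/8}\langle|m|\rangle+\tfrac12\mathcal D+C\tau.
\end{aligned}
$$

The last line uses $d\le3$. Every term of (14) has mean zero, so pairing it with $m$ or with $m-\delta$ gives the same result. Thus

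$$
\langle m,\phi-MP_\tau\phi\rangle+\frac{\mathcal D}{2s}\le C(\tau^{1/8}+\varepsilon)\langle|m|\rangle+C\tau+o(1).\tag{15}
$$

By (6), $\langle m,\phi\rangle\ge\min\{\theta,1-\theta\}\langle|m|\rangle$. Since $\|R_t(m-\delta)\|_2$ decreases in $t$, we also have $|\langle m,MP_\tau\phi\rangle|\le(\mathcal D/\tau)^{1/2}$. Taking $\tau$ and $\varepsilon$ small in (15) gives

$$
|\delta|\le\langle|m|\rangle\le C.
$$

**Step 2: passage to the limit.** The tuples $(\xi,\phi+\theta,\alpha,\beta)$ are tight in the product of $H^{-d-1}_{\rm loc}$, the weak-* unit ball of $L^\infty$, and two spaces of Radon measures. Along a subsequence they converge in law to a stationary tuple $(\mathsf W,u,\alpha,\beta)$, and $\delta\to z$.

By the central limit theorem, $\mathsf W$ is white noise. Also $0\le u\le1$ and $\langle u\rangle=\theta$. By (8), $s\to1$ and $\mathbb E|\Sigma(f)|\to0$ for every test function $f$. So the equation in (3) holds.

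The first term of (15) is

$$
\langle\alpha,1-\theta-MP_\tau\phi\rangle+\langle\beta,\theta+MP_\tau\phi\rangle,
$$

and both integrands are nonnegative. The range of $M$ tends to zero, and weak-* convergence of $\phi$ implies locally uniform convergence of $P_\tau\phi$. Fatou's lemma, followed by $\varepsilon\to0$, bounds the bracket in (3) by $C\tau^{1/8}$. Hence every subsequential limit is a reflected solution with mean $\theta$.

**Step 3: the reflection measures.** For any reflected solution, we claim that almost surely $m=\alpha-\beta$ is nonzero and singular.

If $m=0$, then $|P_t\mathsf W(0)-z|\le C/t$. This event has probability $O(t^{d/4-1})$, which tends to zero as $t\to\infty$.

Next, the variables

$$
Y_j=2^{j(1-d/4)}\int_0^{2^{-j}}P_t\mathsf W(0)\,dt
$$

form a nondegenerate stationary Gaussian sequence whose correlations tend to zero. This follows from $\mathbb E[P_t\mathsf W(0)P_{t'}\mathsf W(0)]=(4\pi(t+t'))^{-d/2}$. By ergodicity, each of $Y_j>1$ and $Y_j<-1$ occurs infinitely often.

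The limit $u(0)=\lim_{\tau\downarrow0}P_\tau u(0)$ exists almost surely, by stationarity and Lebesgue differentiation. Equation (3) gives

$$
\mathbb E\big|2^{j(1-d/4)}\big(P_{2^{-j}}u(0)-u(0)\big)-Y_j\big|\le C2^{-jd/4}.
$$

These bounds are summable, so $P_\tau u(0)-u(0)$ takes both signs. Hence $0<u<1$ almost everywhere. By Fatou's lemma and the limit condition in (3), the absolutely continuous parts of $\alpha$ and $\beta$ vanish.

**Step 4: uniqueness.** Take two reflected solutions with drifts $z_i$ and means $\theta_i$. Couple them to have the same $\mathsf W$ and to be conditionally independent given $\mathsf W$. This coupling is stationary. For $g=u_1-u_2$,

$$
\|\nabla P_{\tau/2}g\|_2^2=(z_1-z_2)(\theta_1-\theta_2)-\langle m_1-m_2,P_\tau g\rangle.
$$

By (3) and $0\le u_i\le1$, we have $\liminf_{\tau\downarrow0}\langle m_1-m_2,P_\tau g\rangle\ge0$. Therefore $(z_1-z_2)(\theta_1-\theta_2)\ge0$.

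The left side increases as $\tau$ decreases. So if this product vanishes, then $g$ is constant in space and $m_1-m_2=(z_1-z_2)\mathcal L$.

If $\theta_1=\theta_2$, singularity now forces $z_1=z_2$. If $z_1=z_2$, then $m_1=m_2$, and (3) gives $\langle|m_1|,|g|\rangle=0$. Since $m_1\ne0$ almost surely, $g=0$ and $\theta_1=\theta_2$.

Thus $z_d$ is well defined and strictly increasing, and the rescaled margins converge along the whole sequence. The identity $z_d(1-\theta)=-z_d(\theta)$ follows from the symmetry

$$
(\mathsf W,u,\alpha,\beta,z)\mapsto(-\mathsf W,1-u,\beta,\alpha,-z).\qquad\square
$$

### A.5 Proof of Theorem 3.3

**Step 1: the constants.** On $[1,\infty)$, the function $\Psi_--\Psi_+$ is convex and nonnegative, and it vanishes only at $1$. Thus $I_+\le I_-<\infty$.

The quotients defining $I_\pm$ are invariant under dilation. If $\int\Psi_+(f)\le1$, Jensen's inequality gives $\Psi_+(\bar f(t))\le1/|B_t|$, and so

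$$
t\big(\bar f(t)^{1/d}-1\big)\le C\min\{1,t^{1-d/2}\}.
$$

The right side is integrable for $d\ge5$. Hence $I_+>0$.

Suppose $I_+=I_-$. Take a minimizing sequence for $I_-$ with $\int\Psi_-(f_j)=1$. Then $D(f_j)\to I_-^{-2/d}>0$ and $\int(\Psi_--\Psi_+)(f_j)\to0$. By Jensen's inequality, $\bar f_j(t)\to1$ for every $t>0$. Dominated convergence gives $D(f_j)\to0$, a contradiction.

**Step 2: the limit at infinity.** By scaling, assume $\varphi\in\mathcal S$, and let $H(\rho)\le A$. Since $\Psi_-(\rho)\ge c\min\{|\rho-1|^2,|\rho-1|\}$, Lemma A.3 gives, for $h\ge1$ and all translates of $\chi_h$,

$$
\int\chi_h|\rho-1|\le C_Ah^{-d/2},\qquad\int\chi_h|\nabla\varphi|^2\le C_Ah^{-1}.
$$

By (5), with $h=k\vee\sqrt t$,

$$
|\partial_t(\eta_k*P_t\varphi)|\le C_A(h^{-d/2}+h^{-3}).
$$

This is integrable in $t$, and $|\nabla P_t\varphi|\le Ct^{-1/2}$. Hence there is a constant $\varphi_\infty$, independent of $k$, with

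$$
\sup|\eta_k*\varphi-\varphi_\infty|\le C_Ak^{-1/2}.\tag{16}
$$

If $|x_j|\to\infty$, every limit of the translates $\varphi(\cdot+x_j)$ has entropy zero. It is therefore constant, as in Lemma A.6. By (16) the constant is $\varphi_\infty$. Subtracting it, we assume $\varphi_\infty=0$.

**Step 3: symmetrization.** This step follows the method of [24, 25]. Let $v$ be convex with $v-|x|^2/2\to0$ at infinity. Suppose $\mathrm{MA}_v=f\mathcal L+\sigma$, where $\int\Psi_+(f\vee1)<\infty$ and $\sigma\ge0$ is finite. Let $f^*-1$ be the symmetric decreasing rearrangement of $(f-1)^+$, and put $\Theta(t)=\int_{B_t}f^*+\|\sigma\|$. We claim that

$$
-\min v\le\int_0^\infty\Big[\big(\Theta(t)/|B_1|\big)^{1/d}-t\Big]dt.\tag{17}
$$

For $y>\min v$, let $b(y,e)$ be the support function of $V_y=\{v\le y\}$. It is concave and strictly increasing in $y$. Let $\zeta(y)$ be its mean over unit vectors $e$. Derivatives in $y$ are taken from the right.

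If $0\le t\le1/\partial_yb(y,e)$, then $te\cdot x-v(x)$ attains its maximum in $V_y$, so $te\in\partial v(V_y)$. Polar coordinates and Jensen's inequality give

$$
\mathrm{MA}_v(V_y)\ge|B_1|\,\zeta'(y)^{-d}.
$$

Urysohn's inequality states that $|V_y|\le|B_{\zeta(y)}|$. Hence $\mathrm{MA}_v(V_y)\le\Theta(\zeta(y))$, and

$$
y-\min v\le\int_0^{\zeta(y)}\big(\Theta(t)/|B_1|\big)^{1/d}dt.
$$

Since $\zeta(y)^2/2\le y+o(1)$ as $y\to\infty$, this proves (17).

**Step 4: the two inequalities.** Put $v=|x|^2/2-\varphi$. Its conjugate is $v^*=|y|^2/2+q$, where $q\to0$ at infinity. By (4), $\inf q=\inf\varphi$.

Since $\mathrm{MA}_{v^*}=\rho$, inequality (17) gives

$$
-q(0)\le-\min v^*\le D(\rho^*)\le\big(H(\rho)/I_-\big)^{2/d}.
$$

Translating $\varphi$ proves the second inequality.

Next, $\mathrm{MA}_v=(\nabla v^*)_\#\mathcal L$, and $\nabla v^*\circ\nabla v=\mathrm{id}$ almost everywhere because $\rho$ has a density. So $\mathrm{MA}_v=f\mathcal L+\sigma$ with $f=1/\rho(\nabla v)$ and $\|\sigma\|=|\{\rho=0\}|$. The identity $\rho\Psi_+(1/\rho)=\Psi_-(\rho)$ gives

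$$
\int\Psi_+(f)+\|\sigma\|=H(\rho).
$$

Set $f_\epsilon=f^*+\|\sigma\|\mathbf 1_{B_\epsilon}/|B_\epsilon|$. Since $\Psi_+'\le1$, we have $\int\Psi_+(f_\epsilon)\le H(\rho)$. As $\epsilon\downarrow0$, $D(f_\epsilon)$ increases to the right side of (17). Thus

$$
\varphi(0)\le-\min v\le\big(H(\rho)/I_+\big)^{2/d}.
$$

Translating proves the first inequality.

**Step 5: sharpness.** By truncation, the infima $I_\pm$ may be taken over bounded $f$ that equal one outside a ball. For such $f$, let $v_f$ be the radial convex function with $v_f'(t)=t\bar f(t)^{1/d}$ and $v_f(0)=-D(f)$. The functions

$$
\varphi^+=|x|^2/2-v_f,\qquad\varphi^-=|x|^2/2-v_f^*
$$

vanish at infinity and satisfy

$$
\varphi^\pm(0)=\pm D(f),\qquad H(\rho_{\varphi^\pm})=\int\Psi_\pm(f).\tag{18}
$$

This proves that both constants are optimal. □

### A.6 Proofs of Theorems 3.2 and 3.4

We use the original units and the notation of Section A.3.

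For $d=4$, put $\Lambda=r^2$ and $J_\pm(y)=2\sqrt2\,\pi y$. In this case $\log L$ will be a fixed multiple of $\lambda$. For $d\ge5$, put $\Lambda=r^d$, $J_\pm(y)=I_\pm y^{d/2}$ and $L=\exp(r^{d+1})$.

Let $t_*\in(-a_-,a_+)$ solve $J_+(a_+-t_*)=J_-(a_-+t_*)$, and call the common value $J_*$. For both signs, we will prove

$$
\pm\delta\le e^{-J_\pm(a_\pm)+o(\Lambda)},\qquad\min\{\langle\alpha\rangle,\langle\beta\rangle\}\le e^{-J_*+o(\Lambda)},\tag{19}
$$

$$
\langle|m|\rangle\ge e^{-J_\pm(a_\pm)-o(\Lambda)}.\tag{20}
$$

These bounds imply both theorems. Indeed, their hypotheses say that $J_+(a_+)\ne J_-(a_-)$. Then $J_*$ lies strictly between these numbers, with gaps of order $\Lambda$. Since

$$
|\delta|=\langle|m|\rangle-2\min\{\langle\alpha\rangle,\langle\beta\rangle\},
$$

we get $\log|\delta|\ge-\min_\pm J_\pm(a_\pm)-o(\Lambda)$. The first bound in (19) then determines the sign and gives the matching upper bound.

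**Step 1: the linear field.** The Poisson exponential formula gives

$$
\log\mathbb Ee^{\zeta G(0)}\le\frac{\zeta^2}{2s^2}\,e^{|\zeta|\sup K/s}\int K^2,\qquad\sup K\le C\ell^{2-d}.
$$

For $d\ge5$, we have $\int K^2\le C\ell^{4-d}$. Hence

$$
\mathbb P(|G(0)|>y)\le2\exp\big(-c\min\{y^2\ell^{d-4},\,y\ell^{d-2}\}\big).
$$

In particular, Lemma A.5 also holds with $G$ in place of $S$.

For $d=4$, the bound $(\eta_\ell*p_t)(0)\le\min\{C,(4\pi t)^{-2}+CN^{-4}\}$ gives $\int K^2\le(8\pi^2)^{-1}\log L+C$. Hence $\mathbb Ee^{|G(0)|}\le e^{O(\lambda)}$ and, for $y\asymp\lambda$,

$$
\mathbb P(|G(0)|>y)\le\exp\big(-(4\pi^2-o(1))\,y^2/\log L\big).\tag{21}
$$

By (11), $\mathcal D=s\langle m,MP_{L^2}\phi-M\phi+G+S\rangle$. Bound the term with $S$ by (12) and Lemma A.5. For the term with $G$, adding one point to $\nu$ changes $G$ by at most one, so Mecke's formula gives

$$
\langle|m|,|G|\rangle\le\lambda^2\langle|m|\rangle+3\,\mathbb E(|G(0)|+1-\lambda^2)^+.
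$$

Thus, for any $A$, if $k$ and then $r$ are large,

$$
\mathcal D\le C\lambda^2\langle|m|\rangle+e^{-A\Lambda/3}.\tag{22}
$$

**Step 2: proof of (19).** Let $t\in(-a_-,a_+)$ be a fixed multiple of $\lambda$. Define

$$
\mathsf p=\mathbb P(\psi(0)\le t),\qquad U_+=\mathbb E\big[M\alpha(0)\mathbf 1_{\{\psi(0)\le t\}}\big],\qquad U_-=\mathbb E\big[M\beta(0)\mathbf 1_{\{\psi(0)>t\}}\big].
$$

Every smooth periodic function satisfies

$$
\int_{\{\psi>t\}}\Delta\psi\le0\le\int_{\{\psi\le t\}}\Delta\psi.
$$

Insert the second equation of (11). Its last term has $L^1$ norm at most $e_L=C\lambda L^{-2}$, because $d\ge4$. We obtain

$$
\begin{gathered}
\delta\,\mathsf p\le U_++e_L,\qquad-\delta(1-\mathsf p)\le U_-+e_L,\\
\mathsf p\langle\alpha\rangle+(1-\mathsf p)\langle\beta\rangle\le U_++U_-+e_L.
\end{gathered}\tag{23}
$$

We claim that, given $\varepsilon'>0$, the cutoffs can be chosen so that, for large $r$,

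$$
U_\pm+e_L\le\exp\big(-J_\pm(a_\pm\mp t)+\varepsilon'\Lambda\big).\tag{24}
$$

The variables $M\alpha(0)$ and $M\beta(0)$ have bounded moments of every order. By Hölder's inequality, it suffices to bound the probability that $\phi$ attains the value $\pm a_\pm$ in $\bar B_\ell$ while $\pm(\psi(0)-t)\le0$.

Let $d=4$. By Lemma A.5 and (13), outside an event of probability $e^{-c'r^4}$ this forces $\pm G(0)\ge a_\pm\mp t-2\varepsilon\lambda$. Choose

$$
\log L=\sqrt2\,\pi(a_\pm\mp t).
$$

Then (21) gives (24) for small $\varepsilon$. At $t=t_*$, the two signs lead to the same $L$.

Let $d\ge5$. Outside an event of probability $2e^{-Ar^d}$, we have $\pm(M\phi(0)-t)\le2\varepsilon\lambda$. Together with the contact condition, this places $\tilde\phi$ in a closed subset of $\mathcal S$ that does not depend on $r$. By (16) and Theorem 3.3, every $\varphi$ in that set satisfies

$$
H(\rho_\varphi)\ge\min\Big\{A,\ I_\pm\Big(\frac{a_\pm\mp t}{r^2}-\varepsilon-C_Ak^{-1/2}\Big)^{d/2}\Big\},
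$$

provided the inner bracket is positive. Take $\varepsilon$ small, then $A$ large, then $k$ large. Lemma A.6 gives (24).

With $t=t_*$, the last inequality of (23) gives the second bound in (19).

For the first bound, recall that $M\phi(0)$ has mean zero and absolute value at most $\lambda$. Also $|G(0)+S(0)|\le2\varepsilon\lambda$ with probability tending to one. Take $\varepsilon\lambda\le|t|/4$. Then $\mathsf p$ stays bounded away from zero if $t>0$, and $1-\mathsf p$ does if $t<0$. Apply (23) and (24), and let $t/\lambda\to0$.

**Step 3: a test inequality.** Let $E$ be an event determined by $\nu$. Let $Y(x)$ be the indicator of its translate by $x$, divided by $\mathbb P(E)$. Put

$$
\mathcal V=\int K(x)\operatorname{Cov}(Y(0),Y(x))\,dx=\int_0^{L^2}\|R_t(Y-1)\|_2^2\,dt.
$$

We have $\mathbb E[\psi(0)\mid E]=\langle(Y-1)\psi\rangle$ and $\|R_{L^2}(Y-1)\|_2^2\le\mathcal V/L^2$. The definition of $\psi$ and the Cauchy–Schwarz inequality give

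$$
\big|\mathbb E[\psi(0)\mid E]\big|\le2\,\mathcal V^{1/2}\big(\lambda/L+\mathcal D^{1/2}\big).\tag{25}
$$

**Step 4: proof of (20) for $d=4$.** Fix a sign, a small $\varepsilon>0$ and an integer $n\ge2$. Set

$$
\log b=\frac{\sqrt2\,\pi(a_\pm+2\varepsilon\lambda)}{n-1},\qquad L=b^{n+4}.
$$

We have $K(y)\le C|y|^{-2}$ for $|y|\le L$. Uniformly for $b\le|y|\le b^n$, we have $K(y)=(1+o(1))/(4\pi^2|y|^2)$. The variables

$$
X_j=\mp s^{-1}\int_{b^{j-1}<|y|\le b^j}K\,d\xi,\qquad2\le j\le n,
$$

are independent, and $(\log b)^{-1}\log\mathbb Ee^{\zeta X_j}\to\zeta^2/(16\pi^2)$ for every real $\zeta$. By the Gärtner–Ellis theorem [11], each event $\{X_j\ge\log b/(\sqrt2\,\pi)\}$ has probability $b^{-2+o(1)}$. Let $E$ be their intersection.

The remaining part of $G(0)$ is centered and independent of $E$. So $\mathbb E[\pm G(0)\mid E]\ge a_\pm+2\varepsilon\lambda$. Lemma A.5 gives $\mathbb E[|S(0)|\mid E]\le\varepsilon\lambda+o(1)$. Since $\pm M\phi\le a_\pm$, equation (11) gives

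$$
\big|\mathbb E[\psi(0)\mid E]\big|\ge\varepsilon\lambda/2.
$$

To bound $\mathcal V$, suppose $2b^{i-1}<|x|\le2b^i$ with $2\le i\le n$. Drop the conditions with $j\ge i$ at $x$, and those with $j\in\{i,i+1\}$ at the origin. The remaining conditions concern disjoint regions. Therefore

$$
\mathbb E[Y(0)Y(x)]\le b^{2(n-i+3)+o(1)}.
$$

For $|x|\le2b$, the same bound holds with $i=1$, by dropping all conditions at $x$. The covariance vanishes for $|x|>2b^n$. Since $\int_{|x|\le2b^i}K\le Cb^{2i}$, we obtain

$$
\mathcal V\le b^{2n+6+o(1)}=o(L^2).
$$

Now (25) implies $\mathcal D\ge L^{-2}$ for large $r$. With $A$ large, (22) gives $\langle|m|\rangle\ge c\lambda^{-2}L^{-2}$. Letting $n\to\infty$ and $\varepsilon\to0$ proves (20).

**Step 5: proof of (20) for $d\ge5$.** Fix a sign and let $J=J_\pm(a_\pm)/r^d$, which does not depend on $r$. Suppose that, for some $\varepsilon'>0$ and along a subsequence,

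$$
\langle|m|\rangle\le e^{-(J+3\varepsilon')r^d}.
$$

By (18) and dilation, choose $\varphi^\pm$ and $\gamma>0$ such that $\rho=\rho_{\varphi^\pm}$ satisfies

$$
H(\rho)<J+\varepsilon',\qquad\pm\varphi^\pm(0)=a_\pm/r^2+\gamma.
$$

Take $\varepsilon<\min\{1,\gamma/4\}$ and $A>3(J+3\varepsilon')$. Choose $k$ large enough for Lemma A.5 and Step 1, and so that $|\eta_k*\varphi^\pm(0)|<\gamma/2$.

Consider any sequence of configurations with $r\to\infty$ along which $\tilde\nu\to\rho$ and $|\tilde m|\to0$ vaguely. Every limit $\varphi$ of $\tilde\phi$ satisfies $\rho_\varphi=\rho$. By Theorem 3.3 it has a limit at infinity. The comparison principle, applied to the convex conjugates, gives $\varphi=\varphi^\pm+c_0$ for a constant $c_0$. Since $\varphi\in\mathcal S$, we have $\pm c_0\le-\gamma$. Hence $\pm\eta_k*\varphi(0)<-\gamma/2$.

By compactness, there are $k'<\infty$ and a vague neighborhood $\mathcal N$ of $\rho$, determined by restriction to $B_{k'}$, such that for large $r$,

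$$
\tilde\nu\in\mathcal N\ \text{ and }\ |\tilde m|(B_{k'})\le1/k'\quad\Longrightarrow\quad\pm M\phi(0)\le-\gamma\lambda.
$$

Let $E=\{\tilde\nu\in\mathcal N\}$. The large deviation lower bound gives $\mathbb P(E)\ge e^{-(J+2\varepsilon')r^d}$. By Markov's inequality and our supposition, $|\tilde m|(B_{k'})\le1/k'$ holds with conditional probability tending to one.

The choice of $A$ gives $\mathbb E[|G(0)|+|S(0)|\mid E]\le2\varepsilon\lambda+o(1)$. By (11),

$$
\big|\mathbb E[\psi(0)\mid E]\big|\ge(\gamma/2-o(1))\lambda.
$$

On the other hand, $\operatorname{Cov}(Y(0),Y(x))$ is at most $1/\mathbb P(E)$ and vanishes for $|x|>2k'r$. Thus $\mathcal V=O(r^2/\mathbb P(E))$. By (22), the right side of (25) tends to zero. This contradiction proves (20) and completes both proofs. □
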